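# The Exact Limit of Maximum-Margin Matrix Factorization on Sparse Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limiting behavior of maximum-margin matrix factorization when each row and column has a bounded expected number of observations. Under any independent sampling, the semi-definite program is solved to any accuracy by feature vectors that depend only on nearby observations. For latent class models this identifies the limit of the training objective with an optimization problem on a random tree. With any positive Frobenius penalty, it also identifies the limiting distribution of the predictions. For random labels we obtain a formula for the margin, and we locate the exact signal strength at which the program separates signal from noise.

## 1 Introduction

Collaborative prediction asks for the unobserved entries of an $n\times m$ matrix $Y$, given the entries in a set $S$. Maximum-margin matrix factorization (MMMF), introduced by Srebro, Rennie and Jaakkola [1], predicts with $X=UV'$, where $U$ and $V$ have small norm and unrestricted dimension. Generalization bounds show that a number of observations proportional to $n+m$ suffices [1, 2], and the rates are optimal up to constants [3]. Order-of-magnitude results are also known for low-rank estimation [4] and for exact recovery [5].

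When $|S|$ is proportional to $n+m$, however, the error is itself a constant, and such results do not determine it. They do not say how large a margin is attainable on pure noise, or how many ratings per user are needed before the program responds to a signal. Nor do they address the concern raised at the end of [1]: if users mostly rate what they like, how accurate are the predictions on the items we would recommend?

For dense Gaussian measurements, comparison inequalities answer such questions exactly [6]. Much less is known about semi-definite programs (SDPs) on sparse data, even with a linear objective. For the bisection SDP on an Erdős–Rényi graph of mean degree $d$, Montanari and Sen [7] found the leading term as $d\to\infty$, and Javanmard *et al* [8] made non-rigorous predictions for fixed $d$. Fan and Montanari [9] asked how well local algorithms solve this SDP, and proved that they reach at least $8/9$ of the optimum. Banks and Trevisan [10] gave upper and lower bounds for vector coloring, the analogue of the hard-margin problem. Exact values are known for random regular graphs and random lifts of a fixed graph [7, 11]. For independently sampled entries, to our knowledge, even the existence of a limit was open.

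In this paper we show that these programs are *local*, for every convex Lipschitz loss. This gives the exact limit of MMMF (Section 2). The proof constructs a nearly optimal factorization on which an average observation has bounded influence (Section 3), and then makes it local (Section 4). It also raises the factor $8/9$ to $1$, using vector-valued local rules. We then evaluate the limit for random labels (Section 5) and find the detection threshold (Section 6).

## 2 Local Factorizations

View the $N=n+m$ rows and columns as vertices and the observed entries as edges. Write $u_i$ for the feature vector of vertex $i$, so that $X_{ia}=\langle u_i,u_a\rangle$. We minimize, over vectors of any dimension,

$$
J(u)=\sum_{ia\in S}\ell(X_{ia},Y_{ia})+\frac\lambda2\sum_{i}|u_i|^2+\frac\eta N\|X\|_{\rm Fro}^2
\qquad\text{s.t. } |u_i|^2\le R\ \ \forall i. \tag{1}
$$

Labels come from a finite set, and the loss $\ell\ge0$ is convex and Lipschitz in its first argument. We take $\lambda,\eta\ge0$ and $0<R\le\infty$, with $\lambda>0$ if $R=\infty$. For $\eta=0$, the case $R=\infty$ is trace norm MMMF and the case $\lambda=0$ is max-norm MMMF. A positive $\eta$, however small, breaks ties between solutions that differ on unobserved entries.

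**Latent class models** Each vertex has a hidden *type* from a finite set, which also specifies whether it is a row or a column. The fraction of vertices of type $\tau$ tends to $\pi_\tau>0$. Independently, an entry with types $\tau,\tau'$ is observed and has label $y$ with probability $\kappa(\tau,\tau',y)/N$. The function $\kappa$ is symmetric in the types, vanishes for two types on the same side, and is otherwise arbitrary. Sampling may therefore depend on the user, the item and the label, and may reveal only positive labels. All parameters are fixed as $N\to\infty$.

Let $T$ be the following random tree. Its root $o$ has a type drawn from $\pi$. A vertex of type $\tau$ has, independently for each $\tau',y$, a Poisson$(\pi_{\tau'}\kappa(\tau,\tau',y))$ number of children of type $\tau'$ attached by edges labeled $y$. Every vertex also carries an independent uniform *mark* in $[0,1]$.

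We use two standard facts [12, 13]. First, the fixed-radius neighborhoods of any fixed number of uniformly chosen vertices converge in total variation to those of independent copies of $T$. Second, $T$ is unimodular: for non-negative $h$,

$$
\mathbb E\sum_{j\sim o}h(T,o,j)=\mathbb E\sum_{j\sim o}h(T,j,o). \tag{2}
$$

**Definition 1.** *A* rule *is a bounded measurable function $F$ of a rooted tree with its types, labels and marks, taking values in some $\mathbb R^k$, with $|F|^2\le R$. We write $F_j$ for its value on $T$ rerooted at $j$. It has* finite radius *if it depends only on the tree up to a fixed depth.*

With $T'$ an independent copy of $T$, define

$$
\mathcal J(F)=\frac12\mathbb E\sum_{j\sim o}\ell(\langle F_o,F_j\rangle,Y_{oj})+\frac\lambda2\mathbb E|F_o|^2+\frac\eta2\,\mathbb E\big[\langle F(T),F(T')\rangle^2;\ \text{roots on opposite sides}\big],
$$

and let $J^*=\inf_F\mathcal J(F)$. Let $\nu_F$ be the joint law of the two root types and $\langle F(T),F(T')\rangle$, given that the first root is a row and the second a column.

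**Theorem 1.** *For every latent class model:*

*(a) $\frac1N\min J\to J^*$ in probability.*

*(b) If $\eta>0$, there is a law $\nu$ such that $\nu_F\to\nu$ whenever $\mathcal J(F)\to J^*$. For any factorizations with $J(u)\le\min J+o(N)$, the empirical law of $(\tau_i,\tau_a,X_{ia})$ over all $nm$ entries converges to $\nu$ in probability. Both limits are in the quadratic Wasserstein distance.*

Part (b) concerns all entries, however rarely they are sampled. Suppose that a user of type $\tau$ likes an item of type $\tau'$ with probability $q(\tau,\tau')$, and that we recommend the entries with $X_{ia}>x$. The precision of the recommendations then converges to $\mathbb E_\nu[q\mid X>x]$, provided $\nu(X=x)=0<\nu(X>x)$. The limit of any Lipschitz test loss is read from $\nu$ in the same way.

## 3 Stable Factorizations

This section and the next apply to a more general problem. For each pair $e$ of distinct vertices, let $\omega_e$ be either "unobserved" or a label $Y_e$. We assume only that **the $\omega_e$ are independent and every vertex has expected degree at most $d$**. We minimize

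$$
\Phi(K)=\sum_{e\in S}f_{Y_e}(K_e)+\frac1N\sum_e g_e(K_e)+\lambda\operatorname{tr}K
\qquad\text{s.t. } K\succeq0,\ K_{ii}\le1. \tag{3}
$$

Here $0\le\lambda\le1$, and the $f_y$ and $g_e$ are non-random, convex, 1-Lipschitz on $[-1,1]$, and zero at zero. For $R<\infty$, problem (1) takes this form after shifting and rescaling, with $K$ the Gram matrix divided by $R$. Below, $C$ denotes universal constants.

Fix $0<\varepsilon\le1/2$. Extend each $f_y$ to a convex 1-Lipschitz function on $\mathbb R$, mollify it at scale $\varepsilon$, and add $\varepsilon r^2$. On $[-1,1]$ the result satisfies

$$
|\tilde f_y-f_y|\le2\varepsilon,\qquad|\tilde f_y'|\le2,\qquad 2\varepsilon\le\tilde f_y''\le C/\varepsilon .
$$

Define $\tilde g_e$ likewise. Given *strengths* $s_e\in[0,1]$, consider

$$
\Phi_\varepsilon(K)=\sum_{e\in S}s_e^2\tilde f_{Y_e}(K_e)+\frac1N\sum_e\tilde g_e(K_e)+\sum_i\big(\lambda K_{ii}-\varepsilon\log(1-K_{ii})\big)-2\varepsilon\operatorname{tr}K^{1/2}. \tag{4}
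$$

The last term is the regularizer that underlies the barrier method for spectral sparsification [14, 15]. It is strictly convex, so (4) has a unique minimizer $K$. The logarithm forces $K_{ii}<1$. Also $K\succ0$, since moving from a singular matrix toward $I/2$ decreases the last term at an infinite rate. The Hessian at $K$ is positive definite, so $K$ depends smoothly on the strengths.

We take as feature vectors $u_i$ the rows of the *symmetric* square root $W=K^{1/2}$. They lie in the unit ball of $\mathbb R^N$.

**Lemma 2.** *For any observations and any positive strengths,*
$$
\sum_{e\in S}\Big\|\frac{\partial W}{\partial s_e}\Big\|_{\rm Fro}^2\le\frac C{\varepsilon^4}\sum_i(1+\deg i)^2 .
$$

*Proof.* Write the first three sums in (4) as $\sum_th_t(k_t)$, with $k_t=\operatorname{tr}E_tK$. Here $E_t=\frac12(e_ie_j'+e_je_i')$ if the term $t$ involves $K_{ij}$, possibly with $i=j$. Put $x_t=h_t'(k_t)$ and $H(x)=\sum_tx_tE_t$. Optimality says $H=\varepsilon K^{-1/2}$, and so

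$$
W=\varepsilon H^{-1},\qquad k=-\nabla_x\,\varepsilon^2\operatorname{tr}H(x)^{-1}.
$$

Let $M$ be the Hessian of $\varepsilon^2\operatorname{tr}H(x)^{-1}$. This function is convex where $H\succ0$, so $M\succeq0$. Let $D$ be diagonal with $D_t=h_t''(k_t)>0$.

Differentiate with respect to $s_e$. We get $\dot k=-M\dot x$ and $\dot x=D\dot k+b_e\delta_e$, where $b_e=2s_e\tilde f'_{Y_e}(K_e)$ and $\delta_e$ is the coordinate vector of the observed term $e$. Hence

$$
\dot x=\frac{b_e}{\sqrt{D_e}}\,D^{1/2}G\,\delta_e,\qquad G=(I+D^{1/2}MD^{1/2})^{-1}.
$$

Note that $\|G\|_2\le1$ and $b_e^2/D_e\le8/\varepsilon$.

Now $\dot W=-\varepsilon^{-1}WH(\dot x)W$. Consider the linear map $\mathcal L(z)=\varepsilon^{-1}\sum_tz_t\sqrt{D_t}\,WE_tW$. Since $\|WE_tW\|_{\rm Fro}\le|u_i||u_j|\le1$, its squared Hilbert–Schmidt norm is at most $\varepsilon^{-2}\sum_tD_t$. Neither $\mathcal L$ nor $G$ depends on $e$, so

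$$
\sum_{e\in S}\Big\|\frac{\partial W}{\partial s_e}\Big\|_{\rm Fro}^2\le\frac8\varepsilon\|\mathcal LG\|_{\rm HS}^2\le\frac8{\varepsilon^3}\sum_tD_t .
$$

The pair terms contribute at most $C(|S|+N)/\varepsilon$ to $\sum_tD_t$. For a vertex term, $x_i=\lambda+\varepsilon/(1-K_{ii})$, so $D_i\le x_i^2/\varepsilon$ and $x_i(1-K_{ii})\le1+\varepsilon$. The $i$th diagonal entry of the identity $HK=\varepsilon W$ gives $x_iK_{ii}\le\varepsilon+\deg i+1$. Thus $x_i\le\deg i+3$, which completes the bound. $\square$

To pass from derivatives to whole observations, we weaken a few observations at random. Choose the $s_e$ independently of each other and of $\omega$: with probability $1-\varepsilon$ let $s_e=1$, and otherwise let $s_e$ be uniform on $[0,1]$. Write $\operatorname{Var}_eu_i$ for the variance of $u_i$, summed over coordinates, when $\omega_e$ varies and everything else is fixed.

**Lemma 3.** *With these strengths, the minimizer $K$ of (4) satisfies*
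$$
\mathbb E\,\Phi(K)\le\mathbb E\min\Phi+C(1+d)\,\varepsilon\log(1/\varepsilon)\,N,\qquad
\sum_i\sum_e\mathbb E\operatorname{Var}_eu_i\le \mathcal IN,
$$
*where $\mathcal I=C(1+d)^2\varepsilon^{-5}$.*

*Proof.* Let $K^\circ$ minimize $\Phi$. We have $\Phi_\varepsilon(K)\le\Phi_\varepsilon((1-\varepsilon)K^\circ)$ and $\operatorname{tr}K^{1/2}\le N$. Comparing (3) and (4) term by term gives
$$
\Phi(K)-\Phi(K^\circ)\le C\big(\varepsilon|S|+|\{e\in S:s_e<1\}|+\varepsilon\log(1/\varepsilon)N\big).
$$
Taking expectations proves the first claim.

For the second, note that leaving $e$ unobserved has the same effect as setting $s_e=0$. A variance is at most the mean squared distance to any fixed value, so
$$
\sum_i\operatorname{Var}_eu_i\le\mathbb E_{\omega_e}\Big[1_{e\in S}\int_0^1\Big\|\frac{\partial W}{\partial s_e}\Big\|_{\rm Fro}^2ds_e\Big].
$$
The law of $s_e$ dominates $\varepsilon$ times the uniform law. The expectation of the right side is therefore at most $\varepsilon^{-1}\mathbb E[1_{e\in S}\|\partial W/\partial s_e\|^2_{\rm Fro}]$. Sum over $e$, apply Lemma 2, and use $\mathbb E(\deg i)^2\le d+d^2$. $\square$

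## 4 From Stability to Locality

Lemma 3 bounds the total influence of the observations on $u_i$, but that influence may be spread over the whole graph. We remove the dependence on distant observations by replacing them with simulated ones. Let $B_\rho(i)$ be the set of vertices within distance $\rho$ of $i$ in the graph $S$.

**Theorem 4.** *For every $d$ and $\delta>0$ there are $L\le\operatorname{poly}(d,1/\delta)$ and $N_0$ with the following property. For every instance of (3) with $N\ge N_0$, there are vectors $\tilde u_i$ in the unit ball, each a function only of the observations incident to $B_L(i)$, whose Gram matrix $\tilde K$ satisfies*
$$
\mathbb E\,\Phi(\tilde K)\le\mathbb E\min\Phi+\delta N .
$$
*The functions may depend on $i$, on the objective and on the law of $\omega$.*

*Proof.* Let $u_i(\omega)$ be the vectors of Lemma 3. The same strengths are used throughout, and conditional expectations are also conditional on them. Let $\omega'$ be an independent copy of $\omega$. For a vertex set $A$, let $P(A)$ be the set of pairs with an endpoint in $A$. Let $\omega^A$ agree with $\omega$ on $P(A)$ and with $\omega'$ elsewhere. Draw $\rho$ uniformly from $\{1,\dots,L\}$ and set

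$$
\tilde u_i=u_i\big(\omega^{B_\rho(i)}\big).
$$

We will bound $\mathbb E\,\Phi(\tilde K)$. The strengths, $\omega'$ and $\rho$ can then be fixed at values that do at least as well as the average.

Condition on $\rho$. If $A$ is a union of balls with given centers and radii, the event $A=A_0$ depends only on $\omega$ restricted to $P(A_0)$. Let $\mathcal F_A$ be generated by $A$ and by $\omega$ on $P(A)$. Given $\mathcal F_A$, the remaining coordinates of $\omega$ keep their product law, so $\omega^A$ has the same conditional law as $\omega$.

If $A'\supseteq A$ is $\mathcal F_A$-measurable, then $\omega^{A'}$ arises from $\omega^A$ by independently resampling $P(A')\setminus P(A)$. The Efron–Stein inequality [16] gives

$$
\mathbb E\big[|u_i(\omega^A)-u_i(\omega^{A'})|^2\,\big|\,\mathcal F_A\big]\le2\,\mathbb E\Big[\sum_{e\in P(A')\setminus P(A)}\operatorname{Var}_eu_i(\omega)\,\Big|\,\mathcal F_A\Big]. \tag{5}
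$$

For a pair $ij$, let $A_{ij}=B_\rho(i)\cup B_\rho(j)$ and $\Delta_{ij}=|\tilde u_i-u_i(\omega^{A_{ij}})|$. The triple $(\omega_{ij},u_i(\omega^{A_{ij}}),u_j(\omega^{A_{ij}}))$ has the same law as $(\omega_{ij},u_i(\omega),u_j(\omega))$. Also $\mathbb E|\tilde u_i|^2=\mathbb E|u_i|^2$. By the Lipschitz assumptions,

$$
\mathbb E\,\Phi(\tilde K)-\mathbb E\,\Phi(K)\le\sum_i\mathbb E\sum_{j\sim i}\Delta_{ij}+\frac1N\sum_{i\ne j}\mathbb E\Delta_{ij}. \tag{6}
$$

*Observed pairs.* If $j\sim i$, then $B_{\rho-1}(j)\subseteq B_\rho(i)$. So $A_{ij}$ is determined by $\mathcal F_{B_\rho(i)}$ and lies in $B_{\rho+1}(i)$. Let $Z_{i,\rho}$ be the sum of $\operatorname{Var}_eu_i$ over the shell $P(B_{\rho+1}(i))\setminus P(B_\rho(i))$. The degree of $i$ is also determined by $\mathcal F_{B_\rho(i)}$, so (5) and Cauchy–Schwarz give
$$
\mathbb E\sum_{j\sim i}\Delta_{ij}\le(1+d)\sqrt{2\,\mathbb EZ_{i,\rho}}.
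$$
The shells for different $\rho$ are disjoint. Averaging over $\rho$ and summing over $i$, the first sum in (6) is at most $(1+d)\sqrt{2\mathcal I/L}\,N$.

*All pairs.* Pass from $B_\rho(i)$ to $A_{ij}$ through the sets $B_\rho(i)\cup B_r(j)$, $r=0,\dots,\rho$. Inequality (5) applies to each step. Writing $I_{ix}=\sum_{e\ni x}\operatorname{Var}_eu_i$, we obtain
$$
\sum_{i\ne j}\mathbb E\Delta_{ij}^2\le2(L+1)^2\sum_{i,x}\mathbb E\big[|B_L(x)|\,I_{ix}\big].
$$
Since $\operatorname{Var}_eu_i\le4\Pr(e\in S)$, we have $I_{ix}\le4d$, and hence $\sum_{i,x}\mathbb EI_{ix}^2\le8d\,\mathcal IN$. Comparison with a branching process bounds $\mathbb E|B_L(x)|^2$ in terms of $d$ and $L$. By Cauchy–Schwarz the right side above is $O(N^{3/2})$, so the second sum in (6) is $O(N^{3/4})$.

Choose $\varepsilon$, then $L$, then $N_0$, so that the error in Lemma 3 and the two sums in (6) are each at most $\delta N/3$. $\square$

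*Proof of Theorem 1.* Any rule $F$ is the almost sure limit of its conditional expectations given the tree up to increasing depths. These are rules of finite radius. By (2) and dominated convergence, their values of $\mathcal J$ and their laws converge to $\mathcal J(F)$ and $\nu_F$. It therefore suffices to consider rules of finite radius.

Apply such a rule to the graph $S$, using the hidden types and independent marks, with output zero wherever the neighborhood is not a tree. Call the resulting prediction matrix $X^F$. Convergence of neighborhoods and a second moment computation show that $J/N\to\mathcal J(F)$, and that the empirical law of the types and predictions tends to $\nu_F$, both in probability. This gives the upper bound in (a).

For the lower bound, first let $R<\infty$. We turn the functions $\tilde u_i$ of Theorem 4, rescaled by $\sqrt R$, into a rule $F_N$. Use the mark of each tree vertex to name it after a uniformly chosen graph vertex of the same type. Evaluate the function belonging to the root's name on the named tree of depth $L+1$, with output zero if two names coincide.

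The named radius-$(L+2)$ neighborhoods of two random graph vertices are within $o(1)$, in total variation, of two independent named trees. The vectors are bounded and the degrees are uniformly integrable. Hence
$$
\mathbb EJ(\tilde u)/N=\mathcal J(F_N)+o(1)\ge J^*-o(1).
$$
As $\delta$ is arbitrary, $\liminf\mathbb E\min J/N\ge J^*$. One observation changes $\min J$ by a bounded amount, so its variance is $O(N)$ by Efron–Stein. This proves (a) for finite $R$.

For $R=\infty$, put $\ell_0=1+\max_y\ell(0,y)$. At an optimum $\frac\lambda2|u_i|^2\le\ell_0\deg i$, since otherwise replacing $u_i$ by zero would improve it. Zeroing all vectors with $|u_i|^2>R'$ thus costs at most $\ell_0\sum_i\deg i\cdot1\{\deg i>\lambda R'/2\ell_0\}$. The expectation of this cost, divided by $N$, tends to zero as $R'\to\infty$, uniformly in $N$. Since rules are bounded, (a) follows from the finite case.

For (b), take two factorizations with objective at most $\min J+\delta N$ and predictions $X_0,X_1$. Averaging their Gram matrices gives a feasible point whose objective is at most $\min J+\delta N-\frac\eta{4N}\|X_0-X_1\|^2_{\rm Fro}$. Therefore
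$$
\|X_0-X_1\|_{\rm Fro}^2\le4\delta N^2/\eta .
$$
By (a), this applies with high probability to $X^F$ whenever $\mathcal J(F)<J^*+\delta$. Using it for two rules shows that the laws $\nu_F$ are Cauchy as $\mathcal J(F)\to J^*$, which defines $\nu$. Using it for $X^F$ and $X$ proves the remaining claim. $\square$

**Graph partitioning** The proof of (a) does not need a bipartite graph, and it applies to (3) whenever $g_e$ depends only on the two types. The bisection SDP of [7, 9] is, up to scale, the case $f(r)=-r$, $g(r)=dr$, $\lambda=0$. The Max-Cut SDP is the case $f(r)=r$, $g=0$, $\lambda=0$. In both, $K_{ii}\le1$ may replace $K_{ii}=1$, because the diagonal can be raised freely.

**Corollary 5.** *On Erdős–Rényi graphs and stochastic block models of fixed mean degree, the values of the bisection and Max-Cut SDPs, divided by $N$, converge in probability. On Erdős–Rényi graphs, rules of finite radius that see only the graph and independent marks come arbitrarily close to the limit.*

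## 5 The Margin on Random Labels

The max-norm bound of [1] rests on an estimate of how well low max-norm matrices fit random signs. We can now compute this exactly.

Let each entry be observed with probability $\kappa/N$, and let $d_r,d_c$ be the limiting mean degrees of rows and columns. Let the labels be independent uniform signs. Take $R=1$, $\lambda=0$ and $\ell(X,Y)=\phi(XY)$, with $\phi$ convex and non-increasing. Any other finite $R$ can be absorbed into $\phi$.

An *allocation* assigns numbers $p_{ij}\ge0$ to the directed edges of $T$, with $\sum_{j\sim i}p_{ij}\le1$ at every vertex. Each $p_{ij}$ is the same measurable function of $(T,i,j)$, ignoring labels and marks. Define

$$
r_{ij}=\sqrt{p_{ij}(1-p_{ji})}+\sqrt{p_{ji}(1-p_{ij})}. \tag{7}
$$

If $p_{ij}=\sin^2\alpha_{ij}$, then $r_{ij}=\sin(\alpha_{ij}+\alpha_{ji})$. Each vertex has a unit budget for turning toward its neighbors, and the angles contributed by the two ends of an edge add up.

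**Theorem 6.** *For every $\eta\ge0$,*
$$
J^*=J_0:=\min_p\ \frac12\,\mathbb E\sum_{j\sim o}\phi(r_{oj}).
$$

*Proof.* The function (7) is concave in $p$. The objective is thus convex and continuous on a bounded closed convex subset of $L^2$, and the minimum is attained.

*No rule does better.* Take a rule of finite radius, and fix the tree and the marks. For a finite vertex set $c$ of odd size, there is a unique finite edge set $E_i(c)$ whose odd-degree vertices are $c\,\triangle\{i\}$. Every finite edge set arises from exactly one $c$. Let
$$
\hat F_i(c)=\mathbb E_Y\Big[F_i\prod_{e\in E_i(c)}Y_e\Big],
$$
so that $\sum_c|\hat F_i(c)|^2\le1$. For adjacent $i,j$ we have $E_j(c)=E_i(c)\triangle\{ij\}$, and hence
$$
\mathbb E_Y\big[Y_{ij}\langle F_i,F_j\rangle\big]=\sum_c\langle\hat F_i(c),\hat F_j(c)\rangle .
$$

Call the vertex of $c$ with the smallest mark its anchor. Let $p_{ij}$ be the sum of $|\hat F_i(c)|^2$ over those $c$ anchored on $j$'s side of the edge $ij$. Then $\sum_jp_{ij}\le1$. Split the last display according to the side of the anchor and apply Cauchy–Schwarz to each part. This bounds it by (7). Averaging $p$ over the marks gives an allocation, and Jensen's inequality gives $\mathcal J(F)\ge J_0$.

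*Every allocation is attained.* We use square roots of non-backtracking walk probabilities, as in [10]. By continuity we may shrink $p$ so that $\sum_jp_{ij}\le1-\varepsilon$.

Start a walk at $i$. Its first step goes to $j$ with probability $p_{ij}$. Having reached $j$ from $i$, it continues to $j'\ne i$ with probability $p_{jj'}/(1-p_{ji})$, and so on. At each vertex it stops with the remaining probability, which is at least $\varepsilon$. Let $\mu_i$ be the law of its endpoint, and $\mu_{j|i}$ that law given a first step to $j$. Then
$$
\mu_i=(1-p_{ij})\mu_{i|j}+p_{ij}\mu_{j|i},
$$
and the two measures on the right live on opposite sides of $ij$. Consequently $\sum_x\sqrt{\mu_i(x)\mu_j(x)}=r_{ij}$.

Use the marks to draw independent uniform $\xi_x\in\{\pm k^{-1/2}\}^k$. Let $Y_{[i,x]}$ be the product of the labels on the path from $i$ to $x$. Define $F_i$ as the projection onto the unit ball of
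$$
\sum_x\sqrt{\mu_i(x)}\;Y_{[i,x]}\,\xi_x. \tag{8}
$$
As $k\to\infty$, the law of large numbers gives $|F_i|\to1$, $Y_{ij}\langle F_i,F_j\rangle\to r_{ij}$ and $\langle F(T),F(T')\rangle\to0$ in probability. Hence $J^*\le J_0$. $\square$

Taking $\phi(r)=\max(0,\gamma-r)$ identifies the margin. Let $\gamma^*$ be the largest $\gamma$ for which some allocation has $r_{ij}\ge\gamma$ on every edge. With max-norm one, the least hinge loss on random labels at margin $\gamma$ is $o(N)$ for $\gamma\le\gamma^*$, and is of order $N$ for $\gamma>\gamma^*$.

Taking $\phi(r)=1-r$ on $[-1,1]$ gives the limiting Rademacher complexity of the unit max-norm ball. Since $r_{ij}\le\sqrt{p_{ij}}+\sqrt{p_{ji}}$, it is at most $d_r^{-1/2}+d_c^{-1/2}$. The allocation $p_{ij}=1/\deg i$ shows that this is asymptotically exact when both degrees are large.

## 6 The Detection Threshold

Keep the setting of Section 5, but let $Y_{ia}=\sigma_i\sigma_aZ_{ia}$. The $\sigma_i$ are hidden signs, and the $Z_{ia}$ are independent signs with mean $\theta\in[0,1]$. The construction (8) works for any labels, so $J^*\le J_0$. We ask when MMMF fits these data better than it fits noise.

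Assume that $\phi$ is continuously differentiable on $[-1,1]$. This covers the logistic loss, smoothed hinge losses, and the hinge loss with a max-norm bound of at most one. Fix an optimal allocation in Theorem 6 and set

$$
w_{ij}=-\phi'(r_{ij}),\qquad\Gamma_i=\sum_{j\sim i}w_{ij}r_{ij},\qquad\Lambda_{ij}=\frac{w_{ij}}{\sqrt{\Gamma_i\Gamma_j}},\qquad
a_k(\theta)=\mathbb E\sum_x(\Lambda^k)_{ox}\,\theta^{\operatorname{dist}(o,x)} .
$$

Here $\Lambda$ is zero off the edges of $T$, and $0/0=0$. The proof shows that its entries are almost surely finite. Let
$$
\theta_c=\max\{\theta\in[0,1]:\ a_k(\theta)\le1\text{ for all }k\}.
$$

**Theorem 7.** *Let $\eta\ge0$. If $\theta>\theta_c$, then $J^*<J_0$. If $\theta\le\theta_c$, then $J^*=J_0$, and for $\eta>0$ the optimal predictions vanish: $\|X\|^2_{\rm Fro}/nm\to0$ in probability. Moreover, $\theta_c\ge\min\{1,(d_rd_c)^{-1/4}\}$, the Kesten–Stigum value.*

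*Proof.* Replacing $F_i$ by $\sigma_iF_i$, and absorbing the signs into the marks, we may assume $Y=Z$. For a bounded scalar function $v$ of the rooted tree, let
$$
Q(v)=\mathbb E\Big[\Gamma_ov_o^2-\sum_{j\sim o}w_{oj}Z_{oj}v_ov_j\Big].
$$

We first show that $J^*=J_0$ if and only if $Q\ge0$. Convexity gives $\phi(r)\ge\phi(r_{ij})-w_{ij}(r-r_{ij})$. So for any rule, $\mathcal J(F)-J_0$ is at least half the sum of $Q$ over the coordinates of $F$. Conversely, suppose $Q(v)<0$ with $|v|\le1$. Take the rules $F$ of (8) and form $(\sqrt{1-tv^2}\,F,\sqrt t\,v)$. As the accuracy of (8) improves, their objectives tend to a limit which, by (2), equals $J_0+\frac t2Q(v)+o(t)$. The Frobenius penalty contributes only $O(t^2)$. This limit is below $J_0$ for small $t$.

Next we truncate. Let $\Lambda_b$ be defined like $\Lambda$, with $\Gamma+1/b$ in place of $\Gamma$, keeping only edges between vertices of degree at most $b$. Its entries increase to those of $\Lambda$ as $b\to\infty$. By (2),
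$$
(\mathcal A_bv)_o=\sum_{j\sim o}(\Lambda_b)_{oj}Z_{oj}v_j
$$
defines a bounded self-adjoint operator on the square-integrable functions of the rooted tree. Rescaling $v$ by $\sqrt{\Gamma+1/b}$ and using dominated convergence, $Q\ge0$ holds if and only if $\mathcal A_b\preceq I$ for all $b$. Changing the sign of $v$ on columns shows that the spectrum of $\mathcal A_b$ is symmetric. So $Q\ge0$ is equivalent to $\|\mathcal A_b\|\le1$ for all $b$.

A walk in a tree crosses an edge an odd number of times exactly when the edge lies between its endpoints. Therefore
$$
\langle v,\mathcal A_b^kv\rangle=\mathbb E\sum_x(\Lambda_b^k)_{ox}\,Z_{[o,x]}\,v_ov_x . \tag{9}
$$
If $Q\ge0$, take $v=1$ in (9) and let $b\to\infty$. This gives $a_k(\theta)\le1$ for all $k$. In particular $a_k(0)\le1$, by Theorem 6.

For the converse we use an argument of Cowling, Haagerup and Howe [17]. Suppose $\theta>0$ and $\sup_ka_k(\theta)<\infty$. Let $|v|\le1$ have radius $L$. At least $\operatorname{dist}(o,x)-2L$ of the signs in $Z_{[o,x]}$ affect neither $v_o$ nor $v_x$. So (9) is at most $\theta^{-2L}a_k(\theta)$ in absolute value. The spectral measure of $v$ thus has bounded moments, and is supported in $[-1,1]$. Such $v$ span a dense subspace, so $\|\mathcal A_b\|\le1$.

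Each $a_k$ is a power series in $\theta$ with non-negative coefficients, so $J^*=J_0$ exactly for $\theta\le\theta_c$. In that case the rules (8) approach the infimum and their predictions tend to zero, so Theorem 1(b) gives the claim about $X$. Finally, Cauchy–Schwarz gives
$$
a_k(\theta)^2\le a_{2k}(0)\;\mathbb E\sum_x\theta^{2\operatorname{dist}(o,x)},
$$
which is bounded in $k$ when $\theta^4d_rd_c<1$. $\square$

## 7 Discussion

Allowing unbounded dimension makes matrix factorization convex [1]. On sparse random data it also makes it local. Discrete problems can behave very differently: local rules fall short of the largest independent set in a sparse random graph [18]. Stability is commonly used to prove such limitations [19]. Here we showed that a nearly optimal solution is itself stable, and derived locality from that.

Our results have several limitations. In general $J^*$ and $\nu$ are given by a variational problem, which we reduced to scalar form only in Sections 5 and 6. Rules may consult the hidden types, so they describe the output of the SDP and are algorithms only when no type is hidden. Convergence of the predictions requires $\eta>0$. For $\eta=0$ it can fail, since with the max-norm the feature vector of a user with no ratings is arbitrary. Above $\theta_c$ we proved that the training objective separates signal from noise, but not that the predictions are positively correlated with $\sigma_i\sigma_a$. By Theorem 1, for $\eta>0$ this is now a question about the tree problem alone.
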